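# Liveness in Broadcast Networks: Near-Linear Time, Linear Cutoffs, and Pushdown Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study liveness in reconfigurable broadcast networks, where arbitrarily many identical clients exchange messages. Chini, Meyer, and Saivasan proved that *Liveness Verification* and *Fair Liveness Verification* are P-complete for finite-state clients. We strengthen their result in three ways.

For finite-state clients of size $m$, both problems can be solved in expected time $O(m\log^4 m)$ and in deterministic time $m^{1+o(1)}$. If the clients have $n$ states, every positive instance has a witness with at most $3n-1$ clients. This is optimal up to an additive constant, since some instances with $2n-4$ messages need $3n-6$ clients. Finally, both problems remain P-complete when the clients are pushdown automata, although witnesses may then need exponentially many clients. The results also yield new bounds for model checking against linear time specifications.

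## 1 Introduction

A parameterized system is meant to work for any number of participants. Its verification therefore raises two questions: how fast can one decide whether some instance misbehaves, and how large is the smallest such instance? A bound on the latter is called a *cutoff*.

Broadcast networks [12] are a basic model of such systems. All clients run the same automaton. In each step, one client sends a message, and an arbitrary subset of those able to receive it does so. Coverability, the question of whether some client can reach a given state, is P-complete [11] and has a linear cutoff [4].

Liveness asks for an infinite computation in which a client is in a final state infinitely often. Chini, Meyer, and Saivasan [9] placed this problem and its fair variant in P. For a finite-state client with $n$ states and size $m$, the estimates in their proofs combine to a running time of $O(n^4m^2)$. The witnesses they construct use exponentially many clients.

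Our first contribution is an algorithm for finite-state clients that takes expected time $O(m\log^4m)$, or deterministic time $m^{1+o(1)}$. It computes the transitions that can be taken infinitely often by pruning the client automaton. The entire pruning needs only one run of a data structure for strongly connected components under edge deletions.

Our second contribution determines the worst-case cutoff for finite-state clients up to an additive constant: it lies between $3n-6$ and $3n-1$, with or without fairness. The difficulty is that senders have to be reused. A client that has sent a message must return to the sending state. On the way it consumes messages, whose senders must return as well. We show that fewer than $n$ receive transitions suffice for all return trips, and that two clients per receive transition can keep the trips going forever.

Our third contribution removes the assumption that clients are finite-state. Both problems stay in P for pushdown clients, even though the cutoff becomes at least exponential.

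#### Related Work

The closest work besides [9] is the study of leader-contributor systems by the same authors [10]. They characterize cycles by decompositions into strongly connected components that write the symbols they read, and find these by repeated calls to Tarjan's algorithm. Our stable sets are the broadcast counterpart of that idea. Transferring their iteration would give time $O(|D|\cdot m)$ for a message set $D$, which is quadratic in the worst case.

Decremental components were used for Streett objectives and end components by Chatterjee, Dvořák, Henzinger, and Svozil [8]. We follow their approach, with the data structures of [3, 7] and lock-step searches in the style of Henzinger and Telle [16].

Bertrand, Bouyer, and Majumdar [4] proved a cutoff of $2n$ for coverability. Linear cutoffs for liveness are known for disjunctive guards [1], where a process enables others just by resting in a state, so that no return trip is needed. We know of no earlier linear cutoff for liveness in broadcast networks. Our construction uses a theorem on directed cycles due to Knuth [17] and to Bessy and Thomassé [5].

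Coverability in broadcast networks with well-structured clients was treated by saturation in [2]. For pushdown processes with a leader and a shared register, liveness is decidable [13] and PSPACE-complete [15]. Our bound for the leaderless broadcast model is polynomial.

## 2 Broadcast Networks

We use the model of [9]. A *broadcast network* $\mathcal N=(D,P)$ has a finite set of messages $D$ and a client automaton $P=(Q,I,\delta)$. Here $\emptyset\ne I\subseteq Q$ are the initial states, and $\delta\subseteq Q\times\{!a,?a\mid a\in D\}\times Q$ consists of *send* and *receive* transitions. Until Section 6, the set $Q$ is finite. We put $n=|Q|$ and $m=|Q|+|D|+|\delta|$. Running times refer to the word RAM.

A *configuration* with $k$ clients is a tuple $c\in Q^k$. In a *step* $c\to c'$, one client takes a transition labeled $!a$, some possibly empty set of other clients take transitions labeled $?a$, and the rest stay idle. We say that the step *broadcasts* $a$. A *computation* is a sequence of consecutive steps. It is *initialized* if it starts in $I^k$ for some $k$. A *loop* is a non-empty computation $c\to^+c$.

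For an infinite computation $\pi$, let $\mathrm{Inf}(\pi)$ be the set of clients that move infinitely often. Given final states $F\subseteq Q$, let $\mathrm{Fin}(\pi)$ be the set of clients that are in $F$ in infinitely many configurations of $\pi$. A client resting in $F$ forever belongs to $\mathrm{Fin}(\pi)$.

We view a set $T\subseteq\delta$ as a directed multigraph on the set $Q(T)$ of its endpoints. *Cycles* are simple and may be self-loops. *Components* are strongly connected components. We call $T$ *cyclic* if each of its transitions lies on a cycle in $T$. Equivalently, no transition of $T$ connects two different components.

Let $R\subseteq Q$ be the least set that contains $I$ and is closed under the following rules:

- If $p\in R$ and $(p,!a,q)\in\delta$, then $q\in R$.
- If $p,u\in R$ and $(p,?a,q),(u,!a,v)\in\delta$, then $q\in R$.

This is the saturation of [11]. By induction, initialized computations only visit states in $R$. A graph search computes $R$ in time $O(m)$: it postpones the receive transitions for each message until it has met a send of that message.

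The next lemma shows that any tuple over $R$ can be reached with few additional clients. It is a variation of the copycat arguments in [11, 4].

**Lemma 1.** *For every $c\in R^k$, there is an initialized computation with at most $k+n-1$ clients at whose end the first $k$ clients form $c$.*

*Proof.* Order $R$ as it is generated, starting with $I$. Every $q\in R\setminus I$ is entered by a transition $t_q$ from an earlier state. If $t_q$ receives $a$, then some state $u_q$ earlier than $q$ has a transition sending $a$. In this case, we add a *helper* for $q$ with destination $u_q$. There are at most $n-1$ helpers. Client $i\le k$ has destination $c[i]$.

Following the transitions $t_q$ backwards from a destination yields a route from an initial state along which the states increase. Start each client at the beginning of its route, and process the states $q\in R\setminus I$ in order. When $q$ is processed, all clients whose route contains $t_q$ are at its source.

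If $t_q$ is a send, these clients take it one after the other. Otherwise, the helper for $q$ has already completed its route, since $u_q$ precedes $q$. It sends the required message to all of them and never moves again. ∎

We also need to let many clients advance by one transition each.

**Lemma 2.** *Suppose some clients each choose a transition leaving their current state, and every message received by a chosen transition is sent by a chosen transition. Then there is a computation in which these clients take exactly their chosen transitions and all others stay idle.*

*Proof.* Execute the chosen sends in any order. All clients that chose to receive $a$ join the first send of $a$. ∎

## 3 Liveness

We begin with the problem from the main theorem of [9].

> *Liveness Verification*
>
> **Input:** A broadcast network $\mathcal N$ and final states $F\subseteq Q$.
>
> **Question:** Does some initialized infinite computation $\pi$ satisfy $\mathrm{Fin}(\pi)\neq\emptyset$?

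For model checking, the accepting client has to keep moving. We therefore also treat *Active Liveness Verification*, which asks for $\mathrm{Fin}(\pi)\cap\mathrm{Inf}(\pi)\ne\emptyset$.

**Theorem 3.** *For finite-state clients, Liveness Verification and Active Liveness Verification can be solved in expected time $O(m\log^4m)$ and in deterministic time $m^{1+o(1)}$.*

The proof has two parts. We first reduce both problems to computing a set of transitions, and then compute that set efficiently. Call $T\subseteq\delta$ *stable* if

- (S1) $Q(T)\subseteq R$,
- (S2) $T$ is cyclic, and
- (S3) every message received in $T$ is sent in $T$.

Stable sets are closed under union. Hence there is a largest one, which we call the *core* and denote by $T^*$.

A loop *realizes* $T$ if, for every client, the transitions it takes are exactly those of one component of $T$, and every component occurs in this way. For an infinite computation $\pi$, let $T_\pi$ be the set of transitions taken infinitely often.

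**Lemma 4.** *If $\pi$ is initialized and infinite, then $T_\pi$ is non-empty and stable. Conversely, every non-empty stable set is realized by a loop.*

*Proof.* Non-emptiness and (S1) are clear. From some point on, $\pi$ only uses $T_\pi$. Since there are finitely many clients, each $t\in T_\pi$ is taken infinitely often by a single client. This client traverses a closed walk in $T_\pi$ through $t$, which gives (S2). A message received infinitely often is sent infinitely often, which gives (S3).

Now let $T\neq\emptyset$ be stable. For each component, choose a closed walk through all its transitions, and put one client at each position of the walk. By (S3) and Lemma 2, all clients can advance by one position. Every position is then occupied again. Repeating this for a common multiple of the lengths of the walks gives the loop. ∎

The two problems can now be read off from the core.

**Lemma 5.** *An instance of Liveness Verification is positive if and only if $T^*\neq\emptyset$ and $R\cap F\ne\emptyset$. An instance of Active Liveness Verification is positive if and only if $Q(T^*)\cap F\neq\emptyset$.*

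*Proof.* For necessity, note that $\emptyset\neq T_\pi\subseteq T^*$, that all clients stay in $R$, and that clients in $\mathrm{Inf}(\pi)$ eventually stay in $Q(T_\pi)$.

For sufficiency, take a loop realizing $T^*$, reach its first configuration by Lemma 1, and repeat it forever. Every state of $Q(T^*)$ is then visited infinitely often by a moving client. For the first problem, we also use Lemma 1 to place an idle client in $R\cap F$. ∎

To compute the core, we delete transitions that violate (S2) or (S3). Deletions of one kind can trigger deletions of the other, so recomputing the components each time is too expensive. We use the following data structures instead.

**Theorem 6** ([3, Theorem 1.1], [7, Theorem 1.8]). *Consider a directed graph with at most $m$ vertices and edges that undergoes edge deletions. One can answer in constant time whether two given vertices are in the same component, with total update time*

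1. *$O(m\log^4m)$ in expectation, if the operations do not depend on the random choices of the data structure, or*
2. *$m^{1+o(1)}$ deterministically.*

Such queries do not directly tell us which transitions have stopped lying on cycles. The next lemma shows how to find them.

**Lemma 7.** *The core can be computed deterministically with $O(m)$ edge deletions, $O(m\log m)$ queries, and $O(m\log m)$ additional time.*

*Proof.* We maintain a graph $H=(R,T)$. Initially, $T$ contains all transitions between states of $R$. The data structure stores the underlying simple graph, and loses an edge when the last corresponding transition is deleted. For $X\subseteq R$, let
$$\mathrm{vol}(X)=\sum_{q\in X}(1+\deg q),$$
where $\deg q$ counts incoming and outgoing transitions in the initial graph. Note that $\mathrm{vol}(R)\le 2m$.

We also maintain a partition of $R$ into *blocks* and a set of *marked* states. Initially there is one block, and all states are marked. Whenever a transition is deleted, its endpoints are marked. We apply the following rules as long as possible.

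1. If a message is received but not sent in $T$, delete the transitions receiving it.
2. If a block $B$ contains two distinct marked states $x,y$, query whether they are in the same component of $H$.
   - (a) If they are, unmark $y$.
   - (b) Otherwise, let $X$ be one of their two components with least volume. Delete all transitions between $X$ and $B\setminus X$, and split $B$ into these two sets.

*Correctness.* A component is a *source* if no transition enters it from outside, and a *sink* if none leaves it. We claim three invariants:

- (I1) $T^*\subseteq T$.
- (I2) No transition of $T$ connects two different blocks.
- (I3) Every source and every sink of $H$ contains a marked state.

Rule 1 preserves (I1) because $T^*$ satisfies (S3). Rule 2(b) preserves it because the deleted transitions lie on no cycle of $H$. Invariant (I2) holds by construction, and it guarantees $X\subseteq B$ in Rule 2(b).

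Rule 2(a) preserves (I3) since $x$ stays marked. Now suppose a transition from $u$ to $v$ is deleted, and let $Y$ be a source afterwards. If $v\in Y$, then $Y$ contains a marked state. Otherwise, no transition entered $Y$ before the deletion either. So $Y$ was already a source and contains a marked state. Sinks are symmetric.

When no rule applies, each block has at most one marked state. By (I3), all sources and sinks in the block coincide. Every component is reachable from a source and reaches a sink, so by (I2) the block is a single component. Hence $T$ is cyclic. As Rule 1 does not apply, $T$ is stable, and (I1) gives $T=T^*$.

*Running time.* For each message, we keep a counter of its sends and a list of its receives. Rule 1 then costs $O(m)$ in total. Each block keeps a doubly linked list of its marked states, and blocks with at least two marks are kept in a worklist. At most $n+2|\delta|$ marks are ever placed, so Rule 2(a) also costs $O(m)$.

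For Rule 2(b), we run graph searches from $x$ and $y$ in lock-step. A search enters a state only if a query places it in the component of the starting state. It spends one step per visited state and one per entry of that state's initial adjacency lists. We stop when the first search finishes. This finds $X$ with $O(\mathrm{vol}(X))$ time and queries. The same bound covers deleting the transitions and moving the states and marks of $X$ to a new block.

Since $\mathrm{vol}(X)\le\mathrm{vol}(B)/2$, each state belongs to such a set $X$ at most $\log_2(2m)$ times. Rule 2(b) thus costs $O(m\log m)$ in total. ∎

The operations issued in Lemma 7 are determined by the input, so both parts of Theorem 6 apply. Together with Lemma 5, this proves Theorem 3.

*Remark 8.* A linear-time algorithm for Liveness Verification would give one for detecting accepting end components in Markov decision processes, a task for which [8] also relies on decremental components. There, each action $\alpha$ has edges from its source to successors $v_0,\dots,v_{d-1}$, with $d\ge1$. One seeks a set of actions that contains an accepting action and whose edges form a strongly connected graph.

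For the reduction, replace the $i$-th edge of $\alpha$ by a fresh path labeled $?g\;\,!(\alpha,i)\;\,?(\alpha,(i+1)\bmod d)$, followed by $!g$ if $\alpha$ is accepting. Let $I=F=Q$. A non-empty stable set consists of whole paths, contains all or none of the paths of each action, and sends $g$. A component sending $g$ is then an accepting end component. Conversely, the paths of an accepting end component form a stable set.

## 4 Fair Liveness

An infinite computation is *fair* if $\mathrm{Inf}(\pi)\subseteq\mathrm{Fin}(\pi)$. Every client that keeps moving must then keep returning to $F$.

> *Fair Liveness Verification*
>
> **Input:** A broadcast network $\mathcal N$ and final states $F\subseteq Q$.
>
> **Question:** Is some initialized infinite computation fair?

**Theorem 9.** *For finite-state clients, Fair Liveness Verification can be solved in expected time $O(m\log^4m)$ and in deterministic time $m^{1+o(1)}$.*

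Call a stable set *fair* if each of its components contains a final state. Fair stable sets are closed under union, since every component of a union contains a component of one of the sets. Let $T_F^*$ be the largest fair stable set.

**Lemma 10.** *There is an initialized fair computation if and only if $T^*_F\neq\emptyset$.*

*Proof.* Let $\pi$ be initialized and fair, and let $K$ be a component of $T_\pi$. Some client takes a transition of $K$ infinitely often, and therefore eventually stays in $K$. This client is in $\mathrm{Fin}(\pi)$, so $K$ meets $F$. By Lemma 4, $\emptyset\neq T_\pi\subseteq T_F^*$.

Conversely, every client of a loop realizing $T^*_F$ visits $F$. We reach the loop by Lemma 1 and repeat it while the helpers stay idle. ∎

To prove Theorem 9, we add a third rule to the algorithm of Lemma 7: if a block has no final state, delete all its transitions. Invariant (I1) becomes $T_F^*\subseteq T$. Rules 1 and 2 preserve it as before. The new rule preserves it because each component of $T_F^*$ meets $F$ and lies within a block. On termination, $T$ is stable and fair, so $T=T_F^*$.

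Each block now stores a list of its states and the number of final ones. These data can be updated in time $O(|X|)$ when $X$ is split off. After applying the new rule to a block, we never apply it to that block or its parts again. It therefore costs $O(m)$ in total, and Theorem 9 follows.

## 5 Cutoffs

We now ask how many clients a witness needs.

**Theorem 11.** *Consider Liveness, Active Liveness, or Fair Liveness Verification for finite-state clients with $n$ states.*

1. *Every positive instance has a witness with at most $3n-1$ clients, of which at most $2n$ move infinitely often.*
2. *For every $n\geq3$, there is a positive instance with $2n-4$ messages in which every witness has at least $3n-6$ clients, of which at least $2n-4$ move infinitely often.*

For the upper bound, we show that a stable set $T$ can be realized with $2|Q(T)|$ clients. We select few receive transitions, build a small group of clients that supplies them forever, and then use this supply to enable all of $T$.

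The selection is made by the following lemma.

**Lemma 12.** *Every cyclic set $T$ has a cyclic subset $S$ that contains all send transitions of $T$ and satisfies $r+\ell\le|Q(T)|$. Here, $r$ is the number of receive transitions in $S$, and $\ell$ is the number of components of the graph $(Q(T),S)$, isolated states included.*

*Proof.* The set $S=\emptyset$ is cyclic and satisfies the inequality. We preserve both properties while adding the send transitions. Let $s\in T\setminus S$ be a send. If its endpoints are in the same component of $(Q(T),S)$, we just add it.

Otherwise, contract the components of $(Q(T),S)$ in the graph $T$. Since $T$ is cyclic, $s$ lies on a cycle of the contracted graph, say of length $h\ge2$. Add the $h$ transitions of this cycle to $S$. This merges $h$ components into one and keeps $S$ cyclic. The number $\ell$ drops by $h-1$. The number $r$ grows by at most $h-1$, because $s$ is a send. ∎

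To save messages, clients that need the same receive transition should take it together. We therefore let them follow a common timetable. Given an enumeration $e_1,\dots,e_N$ of $S$, call a cycle *increasing* if, read from a suitable starting point, its indices increase.

The next lemma is a form of Knuth's theorem [17], equivalently of the existence of coherent cyclic orders [5]. See [14] for the correspondence. We include a short proof for completeness.

**Lemma 13.** *Every cyclic set $S$ has an enumeration in which each transition lies on an increasing cycle.*

*Proof.* Consider the weight functions $w:S\to\mathbb Z$ that give each cycle weight at least $1$. The constant function $1$ is one of them. Choose $w$ to minimize the sum of the weights of all cycles. Then each transition lies on a cycle of weight exactly $1$, since otherwise we could decrease its weight.

Let $d(q)$ be the least weight of a possibly empty walk ending in $q$. It exists because no cycle is negative. For a transition $e$ from $p$ to $q$, replace $w(e)$ by $w(e)+d(p)-d(q)$. This makes all weights non-negative and preserves the weight of every cycle.

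The transitions of weight $0$ now form an acyclic graph. List them according to a topological order of their sources, and append the other transitions. A cycle of weight $1$ has exactly one transition of positive weight. Read with that transition last, it is increasing. ∎

We can now construct the supply. Each receive transition is served by two clients that take turns. One of them sends while the other travels back.

**Lemma 14.** *Let $T$ be stable, and let $S$ and $r\geq1$ be as in Lemma 12. There is a loop with $2r$ clients that uses only transitions of $S$ and broadcasts every message received in $S$.*

*Proof.* Enumerate $S$ as $e_1,\dots,e_N$ according to Lemma 13. Divide time into lexicographically ordered *slots* $(t,i)\in\mathbb Z\times[1..N]$, and call $t$ the *round*. To take $e_i$ *in round $t$* means to take it in slot $(t,i)$.

Let $e_j$ be a transition receiving a message $a$. By (S3) and the choice of $S$, some $e_h\in S$ sends $a$. Fix an increasing cycle $\alpha\,e_h\,\beta$, where the paths $\alpha$ and $\beta$ may be empty. The indices in $\alpha$ are below $h$, and those in $\beta$ are above $h$.

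We create two clients for $e_j$, one for each parity. For every $t$ of its parity, the client takes $e_h$ in slot $(t,j)$. It then returns to the source of $e_h$ as follows.

- If $j<h$, it takes $\beta$ in round $t$ and $\alpha$ in round $t+1$.
- If $j>h$, it takes $\beta$ in round $t+1$ and $\alpha$ in round $t+2$.

In both cases, the slots of the return trip increase and lie strictly between $(t,j)$ and $(t+2,j)$. Hence each client is assigned a walk in $S$, with at most one transition per slot and with a period of two rounds.

It remains to execute the slots. Consider slot $(t,i)$. If $e_i$ is a send, it is the only transition assigned to this slot. The clients concerned take it one by one, without receivers. If $e_i$ receives $a$, then exactly one client is assigned a send in this slot, and it sends $a$. All other clients concerned are assigned $e_i$, so the slot is a single step.

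Start every client in the state its walk prescribes at the beginning of round $0$. Rounds $0$ and $1$ then form the required loop. ∎

The slack $\ell$ in Lemma 12 pays for the clients needed to cover the rest of $T$.

**Lemma 15.** *Every non-empty stable set $T$ is realized by a loop with at most $2|Q(T)|$ clients.*

*Proof.* Take $S,r,\ell$ from Lemma 12. We use three kinds of clients:

- the $2r$ *suppliers* of Lemma 14, or none if $r=0$;
- one *messenger* in each component of $(Q(T),S)$;
- one *spare* in each component of $T$.

Since $T$ has at most $\ell$ components, these are at most $2r+2\ell\le2|Q(T)|$ clients. We call the starting state of a client its *home*.

A messenger can follow any walk in $S$. It takes sends on its own. For each receive, the suppliers execute their loop once, and the messenger joins a suitable step.

Let $a$ be a message sent in $T$. The sending transition belongs to the cyclic set $S$, so some messenger can follow a closed walk from its home through that transition. Thus the suppliers and messengers have a loop that starts at their homes and broadcasts $a$. By (S3), any further client can use these loops to follow an arbitrary walk in $T$, with all other clients ending where they started.

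Now consider a client $i$. Let $K$ be the component of $T$ containing its home, and let $z$ be the spare of $K$. If $i=z$, it follows a closed walk through all transitions of $K$. Otherwise, $z$ first walks to the home of $i$. The two clients are now in the same state, so $z$ can take over the role of $i$. This frees $i$ to follow a closed walk through all transitions of $K$. Afterwards, both are again at the home of $i$. Client $i$ resumes its role, and $z$ walks home.

Concatenate these loops for all $i$. Only transitions of $T$ are used, so no client leaves its component. Each client takes all transitions of its component, and each component has a client. ∎

*Proof of Theorem 11(1).* In the proofs of Lemmas 5 and 10, use the loop of Lemma 15. It has at most $2n$ clients. For Liveness Verification, the extra idle client is needed only if $Q(T^*)\cap F=\emptyset$. Then $|Q(T^*)|\le n-1$, so the total is still at most $2n$. Lemma 1 adds at most $n-1$ helpers, which move only finitely often. ∎

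For the lower bound, we arrange about $n$ states in a ring. Starting the ring uses up one client per state. Keeping it running requires a large group of clients that receive together, and equally many that send to this group.

*Proof of Theorem 11(2).* Let $k=n-2$, $Q=F=\{q_0,\dots,q_k,z\}$, and $I=\{q_0\}$. For each $i\in[1..k]$, there are the transitions
$$q_{i-1}\xrightarrow{?a_i}q_i,\qquad q_k\xrightarrow{!a_i}q_0,\qquad q_{i-1}\xrightarrow{?b_i}q_i,\qquad q_0\xrightarrow{!b_i}z .$$
We have $R=Q$, and the transitions on the messages $a_i$ form a stable set. So the instance is positive for all three problems.

Let $\pi$ be initialized and infinite. A client that sends some $b_i$ is stuck in $z$. Hence eventually only messages $a_i$ are sent. The first client to send one of them has reached $q_k$ by receiving $b_1,\dots,b_k$. Thus at least $k$ clients end in $z$, and it suffices to show $|\mathrm{Inf}(\pi)|\ge2k$.

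Since configurations repeat, $\pi$ contains a loop in which only messages $a_i$ are sent and only clients of $\mathrm{Inf}(\pi)$ move. Suppose it has $s$ steps. Each client goes around the ring a whole number of times and sends once per turn. So each transition labeled $?a_i$ is taken $s$ times, and there are $ks$ receives in total. Some step therefore has a set $X$ of at least $k$ receivers.

Repeat the loop in both directions, indexing its steps by $\mathbb Z$. Fix an occurrence of this step, say broadcasting $a_p$ at time $t_p$. For $i<p$, let $t_i$ be the time of the last broadcast of $a_i$ before $t_{i+1}$. For $i>p$, let $t_i$ be the time of the first broadcast of $a_i$ after $t_{i-1}$.

A *lap* of a client is the sequence of times $u_1<\dots<u_k$ at which it receives $a_1,\dots,a_k$ between two of its consecutive sends. Induction along the definition of the $t_i$ shows that every lap satisfies
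$$u_p\le t_p\ \Longrightarrow\ u_1\le t_1,\qquad\qquad u_p\ge t_p\ \Longrightarrow\ u_k\ge t_k .$$
Hence no lap lies strictly between $t_1$ and $t_k$, and no client sends twice in $[t_1,t_k]$. The senders at times $t_1,\dots,t_k$ are thus $k$ distinct clients.

Every client in $X$ has a lap with $u_p=t_p$. For this lap, $[t_1,t_k]\subseteq[u_1,u_k]$, so the client does not send in $[t_1,t_k]$. Together with the $k$ senders, we have found $2k$ distinct clients that move in the loop. ∎

## 6 Pushdown Clients

We now allow recursion. A *pushdown client* has finitely many control states $Q$, initial states $I$, a finite stack alphabet $\Gamma$ containing $\bot$, and finitely many rules $(q,\gamma)\xrightarrow{op}(q',w)$. Such a rule replaces the top symbol $\gamma$ by $w\in\Gamma^*$, and $op$ is a send or a receive. Internal moves can be modeled by sending a message that nobody receives.

A *local configuration* is a pair $(q,w)\in Q\times\Gamma^*$, with the top of the stack on the left. The initial ones are $(q,\bot)$ with $q\in I$. The network semantics is that of Section 2, with local configurations in place of states. Final states refer to the control state. Lemma 2 holds unchanged.

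**Theorem 16.** *For pushdown clients, Liveness, Active Liveness, and Fair Liveness Verification are P-complete.*

Hardness follows from that of coverability for finite-state clients [11]. Give the target state $f$ a self-loop sending a fresh message, and let $F=\{f\}$. Each of the three instances is positive exactly if $f$ is coverable.

For the upper bound, we work with sets of messages. For $M\subseteq D$, let $P_M$ be the client without the rules that receive messages outside $M$. We regard $P_M$ as a stand-alone pushdown automaton whose rules need no communication partner. Put $A_0=\emptyset$, and let $A_{j+1}$ be the set of messages sent on initialized runs of $P_{A_j}$. The sequence increases and reaches its limit $A$ within $|D|$ iterations. This is the saturation idea of [11, 2], and it describes the possible prefixes.

**Lemma 17.** *In an initialized computation, only messages in $A$ are sent, and each client follows a run of $P_A$. Conversely, every finite tuple of local configurations reachable in $P_A$ is part of a reachable network configuration.*

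*Proof.* The first claim follows by induction on the steps. A sender has so far followed a run of $P_A$, so its message belongs to $A$.

For the converse, we show by induction on $j$ that each finite initialized run of $P_{A_j}$ is followed by a client of some initialized computation. For $j=0$, the run has only sends. Consider a run of $P_{A_{j+1}}$. For each receive on it, the induction hypothesis lets us drive a fresh group of clients to a configuration where one of them can send the required message. We prepare all these groups and then execute the run. Tuples are obtained by using disjoint sets of clients. ∎

Cycles are replaced by run segments that can be repeated. Let $M\subseteq A$. An *$M$-pump* is a non-empty run of $P_M$ from $(q,\gamma)$ to some $(q,\gamma w)$, where $P_A$ can reach a local configuration with control state $q$ and top symbol $\gamma$. From such a local configuration, the pump can be repeated forever.

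For $X\subseteq Q$, define
$$\Phi_X(M)=\{a\mid\text{some $M$-pump sends $a$ and visits a control state in $X$}\}.$$
This is a monotone map on the subsets of $A$. Let $M_X$ be its greatest fixed point. It contains every $M\subseteq A$ with $M\subseteq\Phi_X(M)$.

**Lemma 18.** *For pushdown clients, the following hold.*

1. *An instance of Liveness Verification is positive if and only if $M_Q\ne\emptyset$ and $P_A$ can reach a control state in $F$.*
2. *An instance of Active Liveness Verification is positive if and only if some $M_Q$-pump visits $F$.*
3. *An instance of Fair Liveness Verification is positive if and only if $M_F\neq\emptyset$.*

*Proof.* Let $\pi$ be initialized and infinite, and let $M\subseteq A$ be the non-empty set of messages sent infinitely often. A client $i\in\mathrm{Inf}(\pi)$ follows an infinite run of $P_A$, a suffix of which is a run of $P_M$.

This suffix has infinitely many positions whose stack height is at most all later heights. Infinitely many of them agree on the control state and the top symbol. Between any two of these, the stack below the first top symbol is never inspected, so the segment yields an $M$-pump. By choosing the positions far enough apart, we can make the pump send any given message that $i$ sends infinitely often. If $i\in\mathrm{Fin}(\pi)$, we can make it visit $F$ as well.

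Every message in $M$ is sent infinitely often by some client. Thus $M\subseteq\Phi_Q(M)$, and so $M\subseteq M_Q$. If $\pi$ is fair, the same argument gives $M\subseteq M_F$. A client in $\mathrm{Inf}(\pi)\cap\mathrm{Fin}(\pi)$ yields an $M$-pump visiting $F$, which is also an $M_Q$-pump. With Lemma 17, all three conditions are necessary.

For sufficiency, consider a finite non-empty family of $A$-pumps in which every received message is also sent. For each pump and each position before one of its rules, create a client that has reached the start of the pump and executed it up to that position. These local configurations are reachable in $P_A$. By Lemma 17, the network can reach them simultaneously.

By Lemma 2, all these clients can advance by one rule. A client that completes its pump is ready to restart it, so every position is occupied again. Iterating gives an infinite computation in which each of these clients repeats its pump forever and all others are eventually idle.

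Now choose, for each $a\in M_X$, an $M_X$-pump that sends $a$ and visits $X$. This family sends every message it receives. For (3), take $X=F$. For (2), take $X=Q$ and add an $M_Q$-pump visiting $F$. For (1), take $X=Q$ and add an idle client in $F$ by Lemma 17. ∎

It remains to evaluate these conditions. Given a pushdown automaton, a local configuration, and a target set of local configurations described by a finite automaton, reachability of the target is decidable in polynomial time [6]. This lets us compute $A$, the reachable control states, and the pairs $(q,\gamma)$ at which pumps may start.

The existence of a pump is also such a question, with target $\{q\}\times\gamma\Gamma^*$. Three extra bits in the control state record whether the run is non-empty, has sent $a$, and has visited $X$. Hence $\Phi_X$ is computable in polynomial time. Iterating it from $A$ reaches $M_X$ within $|D|$ iterations. This proves Theorem 16.

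The linear cutoff does not extend to pushdown clients. Take a single control state, which is final, and the $k+1$ rules
$$\bot\xrightarrow{!a}\gamma_k\bot,\qquad \gamma_i\xrightarrow{?a}\gamma_{i-1}\gamma_{i-1}\quad(2\le i\le k),\qquad\gamma_1\xrightarrow{?a}\varepsilon .$$
Here $M_Q=\{a\}$, so the instance is positive. A client receives $2^k-1$ messages between consecutive sends. A computation with $x$ clients and $s$ steps thus contains at least $(s-x)(2^k-1)$ and at most $s(x-1)$ receives. Letting $s$ grow shows that every witness has $x\geq2^k$ clients.

## 7 Model Checking Broadcast Networks

We finally apply the results to the two model checking problems of [9]. Control states are labeled by sets of atomic propositions. The run of each client in $\mathrm{Inf}(\pi)$ then produces an infinite word, on which an LTL formula $\varphi$ is evaluated.

*Fair Model Checking* asks whether, in every initialized infinite computation $\pi$, all clients in $\mathrm{Inf}(\pi)$ satisfy $\varphi$. *Sparse Model Checking* asks whether, in every such computation, at least one of them does. For finite-state clients, the bound in [9] is $2^{O(|\varphi|)}\cdot m^{O(1)}$.

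**Theorem 19.** *For finite-state clients, both problems can be solved in expected time $2^{O(|\varphi|)}\cdot m\log^4m$ and in deterministic time $2^{O(|\varphi|)}\cdot m^{1+o(1)}$. Every negative instance has a counterexample with at most $2^{O(|\varphi|)}\cdot n$ clients. For pushdown clients of size $m$, both problems can be solved in time $2^{O(|\varphi|)}\cdot m^{O(1)}$.*

*Proof.* We use the product construction of [9]. By [18], a Büchi automaton $B$ accepting the words that violate $\varphi$ can be built in time $2^{O(|\varphi|)}$. Adding a rejecting sink ensures that $B$ has a run on every word. Let each client simulate $B$, reading the label of its current control state whenever it moves. The final states of the product are those whose $B$-component is accepting.

Every computation of the product projects to one of $\mathcal N$. Conversely, every computation of $\mathcal N$ lifts to the product, with an independent choice of a run of $B$ for each client. Hence Fair Model Checking fails exactly if the product is a positive instance of Active Liveness Verification. Sparse Model Checking fails exactly if it is a positive instance of Fair Liveness Verification.

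The product is larger than $P$ by a factor of $2^{O(|\varphi|)}$. The claims follow from Theorems 3, 9, 11, and 16. ∎

## References

1. S. Außerlechner, S. Jacobs, and A. Khalimov. Tight cutoffs for guarded protocols with fairness. In *VMCAI*, 2016.
2. A. R. Balasubramanian. Parameterized verification of coverability in well-structured broadcast networks. In *GandALF*, 2018.
3. A. Bernstein, M. Probst, and C. Wulff-Nilsen. Decremental strongly-connected components and single-source reachability in near-linear time. In *STOC*, 2019. Theorem number as in arXiv:1901.03615.
4. N. Bertrand, P. Bouyer, and A. Majumdar. Reconfiguration and message losses in parameterized broadcast networks. *Logical Methods in Computer Science*, 17(1), 2021.
5. S. Bessy and S. Thomassé. Spanning a strong digraph by α circuits: A proof of Gallai's conjecture. *Combinatorica*, 27, 2007.
6. A. Bouajjani, J. Esparza, and O. Maler. Reachability analysis of pushdown automata: Application to model-checking. In *CONCUR*, 1997.
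7. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg, and S. Sachdeva. Almost-linear time algorithms for decremental graphs: Min-cost flow and more via duality. In *FOCS*, 2024. Title and theorem number as in arXiv:2407.10830.
8. K. Chatterjee, W. Dvořák, M. Henzinger, and A. Svozil. Near-linear time algorithms for Streett objectives in graphs and MDPs. In *CONCUR*, 2019.
9. P. Chini, R. Meyer, and P. Saivasan. Liveness in broadcast networks. In *NETYS*, 2019. Extended version: arXiv:1904.00833.
10. P. Chini, R. Meyer, and P. Saivasan. Complexity of liveness in parameterized systems. In *FSTTCS*, 2019.
11. G. Delzanno, A. Sangnier, R. Traverso, and G. Zavattaro. On the complexity of parameterized reachability in reconfigurable broadcast networks. In *FSTTCS*, 2012.
12. G. Delzanno, A. Sangnier, and G. Zavattaro. Parameterized verification of ad hoc networks. In *CONCUR*, 2010.
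13. A. Durand-Gasselin, J. Esparza, P. Ganty, and R. Majumdar. Model checking parameterized asynchronous shared-memory systems. In *CAV*, 2015.
14. D. Erdős, A. Frank, and K. Kun. Sink-stable sets of digraphs. arXiv:1205.6071, 2012.
15. M. Fortin, A. Muscholl, and I. Walukiewicz. Model-checking linear-time properties of parametrized asynchronous shared-memory pushdown systems. In *CAV*, 2017.
16. M. R. Henzinger and J. A. Telle. Faster algorithms for the nonemptiness of Streett automata and for communication protocol pruning. In *SWAT*, 1996.
17. D. E. Knuth. Wheels within wheels. *Journal of Combinatorial Theory, Series B*, 16, 1974.
18. M. Y. Vardi and P. Wolper. An automata-theoretic approach to automatic program verification. In *LICS*, 1986.
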